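# Bounding the Error of Feature Relevance Estimated from Biased Data Sets: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short and elementary proof of the main theorem of Atan, Zame, Feng and van der Schaar. The theorem bounds, in terms of sample variances, the error made in estimating the relevance of a feature from logged bandit data. The original argument imports an empirical Bernstein inequality and a deviation bound for empirical distributions. The argument here needs neither. It treats all values of the feature together, using a maximal inequality for products, proved in a few lines, and one inequality for the logarithm. It obtains the constants in the statement of the theorem, which the original derivation does not reach. For monotone losses it also shows that the last term of the bound can be deleted.

## 1 Introduction

A physician who asks which characteristics of a patient matter for a treatment must usually answer from past records. These show only the outcomes of the treatments that were given, and different kinds of patients were given different treatments. Advertisers and teachers face the same problem. Atan, Zame, Feng and van der Schaar [1] address it by reweighting the records, scoring each feature for each action, and keeping the features whose scores clear a threshold. The threshold comes from their Theorem 1, which bounds the error of the score in terms of sample variances.

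A simple example shows why such a bound takes some work. If a treatment seldom succeeds in some subgroup of patients, every recorded outcome in that subgroup may be a failure. The sample variance is then zero although the estimate is wrong. The usual remedy is to prove a Bernstein inequality with the true variance, prove a second concentration inequality comparing the true and sample variances, and solve for the error. The proof in [1] imports the outcome of this process from [2] and applies it to each subgroup. It then recombines the subgroups by Jensen's inequality and controls their frequencies by a further result from [14].

This paper takes a shorter route, on which the true variance never appears. We bound the total error of all the subgroups by an expression of the form $\theta Q/2+t/\theta+Mt$, where $Q$ is the observed sum of squares within subgroups. The bound holds for all $\theta>0$ at once, so we may choose the best $\theta$ after seeing the data.

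Two points deserve emphasis. The first is that the argument is self-contained. For monotone losses it quotes no probability bound beyond Markov's inequality and the union bound. For other losses it also uses Hoeffding's inequality once.

The second is that we prove the bound exactly as stated in [1], whereas the derivation there falls short of it in three ways:

- It produces the coefficient $3M(b_i+1)$ where the statement has $M(b_i+1)$.
- It charges one failure probability $\delta$ for $b_i$ separate applications of the inequality from [2].
- It assumes without comment that the loss is bounded by 1.

Section 2 discusses earlier work and Section 3 describes the data. Section 4 defines relevance and states the theorem. Section 5 extends it to arbitrary Lipschitz losses, and Section 6 sums up. The Appendix contains the complete proof.

## 2 Related Work

The closest work in subject is [1], which contains the only earlier proof of the theorem that we know. We keep its model and its first step, the division of the error into three parts. We do not treat its extension to continuous features. Empirical Bernstein inequalities are due to Audibert, Munos and Szepesvári [2] and to Maurer and Pontil [7]. Their second-order coefficients are $3$ and $7/3$ respectively, while the coefficient in our Lemma 2 is $1$.

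The closest work in method is that of Ming, Ramdas, Shen, Wang and Waudby-Smith [8]. Settling conjectures of Wang and Zhao [12] and Gaffke [5], they show that the wealth from a constant bet on independent observations obeys Markov's bound even when the bet is chosen in hindsight. Our Lemma 1 is their result; the case of unequal means follows from their Lemmas 2.3 and 5.1. The idea of its proof, to stop at a first crossing and exploit monotonicity, is also theirs. We apply that idea directly to the size of the bet, which removes the need for symmetric polynomials and demi-supermartingales. The product-rule expansion that we use for this appears in Orabona [9], who attributes it to Zhu and Duchi.

The remaining ingredients also have precedents. Bounding log-wealth below by a quadratic is a familiar way to obtain variance-sensitive inequalities [4, 10, 13]. Our version, inequality (2), is a pointwise relative of the Cartwright–Field refinement of the inequality between arithmetic and geometric means [3]. Wealths are multiplied across strata in [11], and a union bound over signs underlies [14]. Our contribution is to combine these ideas in Lemma 2, which we have not seen stated elsewhere, and to deduce the full theorem from it.

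## 3 Data

We observe $n$ independent and identically distributed records $(\boldsymbol X_j,A_j,R_j^{\rm obs})$, each generated as follows.

1. A feature vector $\boldsymbol X_j$ is drawn. Its $i$-th coordinate $X_{i,j}$, the feature of *type* $i$, lies in a finite set $\mathcal X_i$ with $b_i$ elements.
2. An action $A_j$ is drawn from a finite set according to the logging policy $p_0(\cdot\mid\boldsymbol X_j)$.
3. Each action $a$ has a reward $R_j(a)\in[0,1]$, and we see only $R_j^{\rm obs}=R_j(A_j)$.

The two standing assumptions are those of [1].

**Assumption 1** (Common support). Every propensity $p_0(a\mid\boldsymbol x)$ is positive.

**Assumption 2** (Unconfoundedness). Given $\boldsymbol X_j$, the action $A_j$ is independent of the rewards $\{R_j(a)\}_a$.

We write $M=\max_{a,\boldsymbol x}1/p_0(a\mid\boldsymbol x)$. Note that $M\ge1$.

## 4 Relevance

Fix an action $a$ and a feature type $i$. From now on $x$ denotes an element of $\mathcal X_i$.

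### 4.1 True Relevance

Let $\bar r(a)=\mathbb E[R_j(a)]$ and $\bar r(a,x)=\mathbb E[R_j(a)\mid X_{i,j}=x]$. Values $x$ of probability zero play no role. Given a loss $\ell$, the *true relevance* is
$$
g(a,i)=\mathbb E\,\ell\big(\bar r(a,X_{i,j})-\bar r(a)\big).
$$

**Assumption 3** (Loss). The loss is $B$-Lipschitz on $[-M,M]$, and at least one of the following holds:

- (i) $\ell$ is monotone;
- (ii) $|\ell(\bar r(a,x)-\bar r(a))|\le1$ for all $x$.

Case (i) contains the hypothesis stated in [1], which asks for a strictly monotonic Lipschitz loss. Case (ii) is the condition that the proof in [1] uses. It covers the two examples named there, $|r|$ and $r^2$, which are monotone only as functions of $|r|$.

### 4.2 Estimated Relevance

The reweighted rewards are
$$
U_j=\frac{\mathbb I(A_j=a)\,R_j^{\rm obs}}{p_0(A_j\mid\boldsymbol X_j)}\in[0,M].
$$
Assumptions 1 and 2 give $\mathbb E[U_j\mid\boldsymbol X_j]=\mathbb E[R_j(a)\mid\boldsymbol X_j]$. Hence $\mathbb E[U_j\mid X_{i,j}=x]=\bar r(a,x)$ and $\mathbb E[U_j]=\bar r(a)$.

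Let $\widehat R(a)$ be the average of all the $U_j$. Let $N(x)$ be the number of records with $X_{i,j}=x$, and let $\widehat R(a,x)$ be the average of $U_j$ over those records. The *estimated relevance* is
$$
\widehat G(a,i)=\sum_x\frac{N(x)}n\,\ell\big(\widehat R(a,x)-\widehat R(a)\big).
$$
Here and below, terms with $N(x)=0$ are omitted.

### 4.3 The Error Bound

The sample variances are
$$
V_n(a)=\frac1{n-1}\sum_{j=1}^n\big(U_j-\widehat R(a)\big)^2,\qquad
V_n(a,x)=\frac1{N(x)-1}\sum_{j:X_{i,j}=x}\big(U_j-\widehat R(a,x)\big)^2,
$$
and $\bar V_n(a,i)=\sum_xN(x)V_n(a,x)/n$. We take the sample variance of a single observation to be zero, the convention under which the theorem is strongest.

**Theorem 1** ([1, Theorem 1]). *Under Assumptions 1–3, let $n\ge1$ and $\delta\in[0,\frac13]$. For each pair $(a,i)$, with probability at least $1-3\delta$,*
$$
\begin{aligned}
|\widehat G(a,i)-g(a,i)|\le{}&B\left(\sqrt{\frac{2b_i\ln(3/\delta)\,\bar V_n(a,i)}n}+\sqrt{\frac{2\ln(3/\delta)\,V_n(a)}n}+\frac{M(b_i+1)\ln(3/\delta)}n\right)\\
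&+\sqrt{\frac{2\big(\ln(1/\delta)+b_i\ln2\big)}n}.
\end{aligned}\tag{1}
$$
*Moreover, in case (i) the last term may be deleted.*

The final sentence is an addition to the statement in [1]. At $\delta=0$ the bound is read as $+\infty$.

The first two terms of (1) account for the errors in $\widehat R(a,x)$ and in $\widehat R(a)$. The third protects against sample variances that happen to be too small. The fourth accounts for the random frequencies of the feature values. In our proof the $3$ inside the logarithm has a simple meaning: on each feature value one can bet upward, bet downward or abstain.

## 5 Extension: Arbitrary Lipschitz Losses

Suppose only that $\ell$ is $B$-Lipschitz, with $B>0$. The numbers $\ell(\bar r(a,x)-\bar r(a))$ lie in an interval of length $B$. If $c$ is its midpoint, then $2(\ell-c)/B$ is 2-Lipschitz and satisfies (ii). So (1) holds for every Lipschitz loss once its last term is multiplied by $B/2$. In particular it holds unchanged whenever $B\le2$.

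Some such adjustment is necessary, because monotonicity in $|r|$ does not by itself imply (1). Take a single action, a binary feature equal to 1 with probability $0.1$, a reward equal to the feature, and $\ell(r)=10|r|$. If $\hat q$ is the observed frequency of 1, then $\widehat G=20\hat q(1-\hat q)$. Hence $\sqrt n(\widehat G-g)$ is asymptotically normal with mean zero and standard deviation $4.8$.

On the other hand $\bar V_n=0$ and $V_n\to0.09$ almost surely. So $\sqrt n$ times the right side of (1) tends to a limit of at most $4\sqrt{2\ln(4/\delta)}$. The limiting probability that (1) fails is therefore at least $\delta^{25/36+o(1)}$ as $\delta\to0$, which exceeds $3\delta$ for small $\delta$.

## 6 Conclusion

This paper derives the relevance bound of [1] from one concentration inequality for grouped data, with an elementary proof. Because the free parameter may be chosen after the data are seen, there is no need to compare sample variances with true ones. Because the groups are treated together, there are no separate bounds to recombine.

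## Appendix

We prove two lemmas and then the theorem.

**Lemma 1** (Ming et al. [8]). *Let $Z_1,\dots,Z_n$ be independent, bounded and nonnegative, with means $m_1,\dots,m_n$, and let*
$$
W(\theta)=\prod_{j=1}^n\frac{1+\theta Z_j}{1+\theta m_j}.
$$
*Then $\Pr\big(W(\theta)\ge c\text{ for some }\theta\ge0\big)\le1/c$ for every $c>1$.*

**Proof of Lemma 1.** The $j$-th factor has derivative $(Z_j-m_j)/(1+\theta m_j)^2$. So $W'(\theta)=\sum_j(Z_j-m_j)H_j(\theta)$, where $H_j\ge0$ does not involve $Z_j$.

Let $I(\theta)$ be the indicator that $W<c$ throughout $[0,\theta]$, and let $I_j(\theta)$ be the same indicator computed with $m_j$ in place of $Z_j$. Since $I$ is nonincreasing in $Z_j$, we have $(Z_j-m_j)I\le(Z_j-m_j)I_j$. By independence, for each $\theta\ge0$,
$$
\mathbb E[W'I]\le\sum_j\mathbb E[Z_j-m_j]\;\mathbb E[H_jI_j]=0.
$$
Thus $1+\int_0^TW'I\,d\theta$, whose integrand is bounded, has expectation at most 1. This variable equals $c$ if $W$ reaches $c$ on $[0,T]$, and equals $W(T)>0$ otherwise. Apply Markov's inequality and let $T\to\infty$. ∎

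**Lemma 2.** *Let $Z_1,\dots,Z_n$ be independent with values in $[0,M]$, divided into at most $b$ fixed nonempty groups. Suppose that the $N_x$ variables in group $x$ have a common mean $m_x$. Let $\bar Z_x$ be their average, let $Q_x$ be the sum of their squared deviations from $\bar Z_x$, and let $Q=\sum_xQ_x$. For every $t>0$, with probability at least $1-3^be^{-t}$,*
$$
\sum_xN_x|\bar Z_x-m_x|\le\sqrt{2tQ}+Mt.
$$

**Proof of Lemma 2.** For all $u,v,w\ge1$,
$$
w-u-\tfrac12(w-v)^2\le v\ln(w/u).\tag{2}
$$
Indeed, the right side minus the left has derivative $(w-v)(1-1/w)$ in $w$. So it is smallest at $w=v$, where it equals $v\big(u/v-1-\ln(u/v)\big)\ge0$.

Let $W_x^+(\theta)$ be the product in Lemma 1 formed from the variables $Z_j$ of group $x$, and let $W_x^-(\theta)$ be the one formed from their reflections $M-Z_j$. Put $u=1+\theta m_x$, $v=1+\theta\bar Z_x$ and $w=1+\theta Z_j$ in (2), and sum over the group:
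$$
\theta N_x(\bar Z_x-m_x)-\tfrac12\theta^2Q_x\le v\ln W_x^+\le(1+\theta M)\ln\max\{W_x^+,1\}.
$$
Reflection gives the same bound for $m_x-\bar Z_x$, with $W_x^-$ in place of $W_x^+$. Summing over the groups, we get
$$
\theta\sum_xN_x|\bar Z_x-m_x|-\tfrac12\theta^2Q\le(1+\theta M)\ln\prod_x\max\{W_x^+,W_x^-,1\}.
$$
The product on the right is the maximum of at most $3^b$ products, each of the form in Lemma 1. So with probability at least $1-3^be^{-t}$ it is below $e^t$ for all $\theta>0$. On that event,
$$
\sum_xN_x|\bar Z_x-m_x|\le\inf_{\theta>0}\Big(\frac{\theta Q}2+\frac t\theta+Mt\Big)=\sqrt{2tQ}+Mt.\qquad∎
$$

**Proof of Theorem 1.** Let $\delta>0$ and write $L=\ln(3/\delta)$. Put
$$
e(x)=\widehat R(a,x)-\bar r(a,x),\qquad F_j=\ell\big(\bar r(a,X_{i,j})-\bar r(a)\big).
$$
The $F_j$ are independent with mean $g$, and their average is $\bar F=\sum_x\frac{N(x)}n\ell(\bar r(a,x)-\bar r(a))$. Comparing $\widehat G$ with $\bar F$ term by term gives
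$$
|\widehat G-g|\le B\sum_x\frac{N(x)}n|e(x)|+B\,|\widehat R(a)-\bar r(a)|+|\bar F-g|.\tag{3}
$$

We apply Lemma 2 to the $U_j$ twice. First condition on $X_{i,1},\dots,X_{i,n}$, which leaves the $U_j$ independent, group them by feature value, and take $t=b_iL$. Here $Q\le n\bar V_n(a,i)$, and the failure probability is at most $3^{b_i}e^{-b_iL}=\delta^{b_i}\le\delta$. Then, without conditioning, use a single group and $t=L$. Here $Q\le nV_n(a)$, and the failure probability is at most $\delta$. So with probability at least $1-2\delta$,
$$
\begin{aligned}
\sum_x\frac{N(x)}n|e(x)|&\le\alpha:=\sqrt{\frac{2b_iL\bar V_n(a,i)}n}+\frac{Mb_iL}n,\\
|\widehat R(a)-\bar r(a)|&\le\beta:=\sqrt{\frac{2LV_n(a)}n}+\frac{ML}n.
\end{aligned}\tag{4}
$$
The first line of the bound in (1) is exactly $B(\alpha+\beta)$. It remains to control $|\bar F-g|$ with failure probability $\delta$.

*Case (ii).* Hoeffding's inequality [6] for independent variables in $[-1,1]$ states that $\Pr(|\bar F-g|>\varepsilon)\le2e^{-n\varepsilon^2/2}$. Take $\varepsilon=\sqrt{2\ln(2/\delta)/n}$, which is at most the last term of (1). Together with (3) and (4), this proves (1).

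*Case (i).* If $b_i=1$ then $\widehat G=g=\ell(0)$. So assume $b_i\ge2$, which gives $2ML/n\le\alpha$. Changing sign if necessary, assume that $\ell$ is nondecreasing, and replace it by $\ell(r)-Br/2$. This changes neither $\widehat G$ nor $g$, because in each the arguments of the loss average to zero. The new loss has Lipschitz constant $K=B/2$. Define the $F_j$ from it, so that (3) holds with $K$ in place of $B$.

Write $\|\cdot\|$ for the root mean square over $j=1,\dots,n$. On the event (4),
$$
\begin{aligned}
\|F_j-\bar F\|&\le\big\|F_j-\ell\big(\widehat R(a)-\bar r(a)\big)\big\|\\
&\le K\big\|\widehat R(a,X_{i,j})-\widehat R(a)\big\|+K\|e(X_{i,j})\|\\
&\le K\sqrt{V_n(a)}+K\sqrt{M\alpha}.
\end{aligned}
$$
The first step holds because the average minimizes the mean squared deviation. The second uses the Lipschitz and triangle inequalities. The third holds because the sum of squares between groups is at most the total sum of squares, and because $e(x)^2\le M|e(x)|$.

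The $F_j$ lie in a fixed interval of length $K$. Apply Lemma 2 to their translates, with a single group and $t=L$. Outside a further event of probability at most $\delta$,
$$
|\bar F-g|\le\sqrt{\frac{2L}n}\,\|F_j-\bar F\|+\frac{KL}n\le K\beta+K\sqrt{\frac{2ML}n\,\alpha}\le K(\beta+\alpha).
$$
Now (3) gives $|\widehat G-g|\le2K(\alpha+\beta)=B(\alpha+\beta)$, which is (1) without its last term. ∎
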